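\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{Uniformly convergent multigrid for nonsymmetric collocation systems arising from nonlocal diffusion and peridynamics with a resolved horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Piecewise polynomial collocation of a nonlocal diffusion or peridynamic equation produces a dense nonsymmetric matrix. Chen, Cao and Serra-Capizzano solved such systems by multigrid in one dimension and left the nonsymmetric convergence analysis open. We construct a W-cycle whose coarse operators are collocation matrices with enlarged horizons. We prove that its convergence factor is bounded independently of the mesh size $h$, the horizon $\delta$, the number of levels and the time step. The theorem requires $\delta\ge Mh$ and at least $m_0$ smoothing steps, with $M$ and $m_0$ independent of these four parameters. It holds in every dimension and for every polynomial degree $p\ge1$, on nested unstructured meshes of a bounded Lipschitz domain with a volume constraint. The model may be scalar or vector valued. Its kernel is an elliptic convolution kernel that is square integrable, or weakly singular if the meshes are simplicial and shape regular. Under a mesh condition of the same form we obtain stability, a sectorial resolvent bound and error estimates. For the one-dimensional quadratic scheme with constant kernel, uniform mesh and integer $\delta/h$, we also prove maximum norm stability for every such ratio, and nonnegativity of the inverse matrix when $\delta\ge2h$.
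\end{abstract}

\section{Introduction}

Nonlocal operators with a finite interaction radius $\delta$, the horizon, are used to model diffusion, elasticity and fracture \cite{Du,Silling}. Collocation is a convenient way to discretize them, since each matrix entry is a single integral. It leads to systems
\begin{equation}\label{system}
(\lambda I+\cA)U=F,\qquad
(\cA U)_i=\frac1{\delta^2}\Big(U_i-\sum_j\int_\Omega\rho_\delta(x_i-y)\phi_j(y)\,dy\;U_j\Big).
\end{equation}
Here $\rho_\delta$ is the kernel, the $x_j$ are the nodes and the $\phi_j$ are the Lagrange basis functions. The shift $\lambda\ge0$ is zero for a stationary problem and is a multiple of $1/\Delta t$ in an implicit time step. For fixed $\delta$ the matrix $\cA$ is dense. In general it is nonsymmetric, and already for quadratics it has off-diagonal entries of both signs.

Most multigrid theory for nonlocal problems concerns symmetric positive definite matrices. One-dimensional Toeplitz and Toeplitz-like systems are analyzed in \cite{CD,CES}, and the fractional Laplacian on adaptive meshes in \cite{FHMP}. Lu, Nie, Zhang and Zhang \cite{LNZZ} give a preconditioner that is robust in $h$ and $\delta$ for linear Galerkin elements and scalar diffusion.

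For nonsymmetric matrices there are algebraic convergence criteria \cite{MS,NR}, whose hypotheses have to be verified for each problem. There are also the classical two-grid and multigrid methods for integral equations of the second kind \cite{Atkinson,Brakhage,Hackbusch}. These apply to \eqref{system} when $\delta$ is fixed. Their bounds contain the norm of the inverse of the second kind operator, which here grows like $\delta^{-2}$, so they give no uniform result when $\delta/h$ stays bounded.

In that regime even stability is a known difficulty \cite{Acta,CSY}. It has been proved by Fourier analysis for a reproducing kernel collocation method on Cartesian grids \cite{LTTF,LTTF2}, and by a maximum principle for a symmetrized quadratic scheme \cite{CSY}.

Our starting point is the work of Chen, Cao and Serra-Capizzano \cite{CCS}. They designed a fast algebraic multigrid method for quadratic collocation on a uniform one-dimensional mesh, and proved two-grid convergence for the symmetrized scheme. They asked for a two-grid analysis of the nonsymmetric systems and a multilevel analysis of the symmetric ones.

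We give a multilevel analysis of the nonsymmetric systems, in any dimension and for any degree. Theorem~\ref{main} states that, under Assumptions~\ref{aK} and~\ref{aM}, a W-cycle on nested spaces reduces a weighted norm of the residual by any prescribed factor $\theta<1$, provided that $\delta\ge Mh$ and that $m\ge m_0$ smoothing steps are used. The numbers $M$ and $m_0$ do not depend on $h$, $\delta$, $\lambda$ or the number of levels. Vector-valued peridynamics is included, although it has no maximum principle even before discretization.

The cycle differs from the Galerkin cycle of \cite{CCS}. We rediscretize, and whenever a coarse mesh no longer resolves the horizon we double the horizon. This was suggested by the rule in \cite{CCS,CSY} that replaces $\delta$ by $h$ when $\delta<h$. The coarse correction has the Atkinson--Brakhage form, and the passage from two levels to many is the usual W-cycle recursion \cite{Hackbusch}.

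The proof rests on two observations. First, the difference between the collocation operator and the continuous operator annihilates affine functions away from the boundary. It can therefore be treated as a small second order perturbation in nondivergence form, in the spirit of Cordes \cite{Cordes}. The necessary regularity holds in norms weighted by the distance to the boundary, an idea taken from the theory of differential equations \cite{Kim,Krylov}. Second, doubling the horizon changes the operator by a product of two second differences. If the exponent of the weight is slightly less than one, smoothing damps this change up to the boundary.

Section~2 describes the models and the collocation systems. Section~3 gives the cycle and its cost. Convergence is proved in Section~4. Section~5 contains the stability and error estimates, and Section~6 lists the remaining questions.

\section{Nonsymmetric collocation systems and applications}

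Let $\Omega\subset\R^d$ be a bounded Lipschitz domain. Functions take values in $\R^n$, and functions on $\Omega$ are extended by zero. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\R^d)$.

\subsection{Nonlocal diffusion and peridynamic models}

\begin{assumption}\label{aK}
The kernel $\rho$ is an even integrable function, supported in the closed unit ball, whose values are real symmetric $n\times n$ matrices. It satisfies $\int\rho=I$ and, for some $c_0>0$,
\begin{equation}\label{ell}
a(\xi):=\int(1-\cos\xi\cdot z)\rho(z)\,dz\ \ge\ c_0\min\{1,|\xi|^2\}I\qquad(\xi\in\R^d).
\end{equation}
\end{assumption}

Put
\[
\rho_\delta=\delta^{-d}\rho(\cdot/\delta),\qquad K_\delta v=\rho_\delta*v,\qquad
\cL_\delta v=\delta^{-2}(v-K_\delta v).
\]
The volume-constrained problem is $(\lambda+\cL_\delta)u=f$ in $\Omega$, with $u=0$ outside $\Omega$. Nonzero exterior data only change $f$. For $v\in L^2(\Omega)$ let $L_\delta v=(\cL_\delta v)|_\Omega$. This operator is self-adjoint, and its spectrum lies in $[0,\mu\delta^{-2}]$, where $\mu=1+\|\rho\|_{L^1}$.

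Inequality \eqref{ell} is automatic if $\rho(z)$ is positive semidefinite. Indeed, $y\cdot\rho(z)y$ is then a probability density for each unit vector $y$. Hence $y\cdot a(\xi)y$ is positive for $\xi\ne0$ and tends to $1$ as $|\xi|\to\infty$. For $|\xi|\le1$ it is at least $\frac14\int(\xi\cdot z)^2\,y\cdot\rho y\,dz$. Compactness gives \eqref{ell}.

This covers nonlocal diffusion, where $n=1$ and $\rho\ge0$. It also covers bond-based peridynamics, where $n=d$ and $\rho(z)=k(|z|)\,z\otimes z/|z|^2$ with $k\ge0$. The state-based model adds a positive semidefinite term to the symbol when the first Lam\'e parameter is at least the shear modulus \cite[Lemma 4.2]{LTTF2}. It then satisfies Assumption~\ref{aK} with $\delta$ equal to twice the material horizon.

\subsection{Piecewise polynomial collocation}

Partition $\Omega$ into finitely many elements of diameter at most $h$. Each element $\tau$ carries a finite-dimensional space of polynomials, containing all those of degree at most $p$, where $p\ge1$. It also carries a unisolvent set of nodes in $\overline\tau$. Let $\Pi v=\sum_jv(x_j)\phi_j$ be the elementwise interpolant, and let $V_h$ be its range. The nodes on $\partial\Omega$ may be kept, or they may all be omitted from the sum.

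\begin{assumption}\label{aM}
The Lebesgue constant of each element is at most $\Lambda$, and one of the following holds:
\begin{itemize}
\item[(a)] $\rho\in L^2$;
\item[(b)] $|\rho(z)|\le C|z|^{-\gamma}$ with $0<\gamma<d$, the mesh is simplicial, conforming and shape regular, and the local spaces consist of the polynomials of degree at most $p$.
\end{itemize}
\end{assumption}

Case (a) places no further condition on the shapes or relative sizes of the elements.

Let $P$ be the elementwise $L^2$ projection onto the local spaces. On $L^2(\Omega)$ define
\begin{equation}\label{Ah}
A_h=\delta^{-2}(I-\Pi K_\delta P)=L_\delta-\delta^{-2}R,\qquad Rv=\Pi K_\delta Pv-(K_\delta v)|_\Omega .
\end{equation}
This makes sense because $Pv$ is bounded, so that $K_\delta Pv$ is continuous. Since $P=I$ on $V_h$, the operator $A_h$ maps $V_h$ into itself, and its matrix there is $\cA$.

The nonsymmetric peridynamic matrix of \cite{CCS} is $12r\delta^2\cA$ in the following case:
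\begin{equation}\label{oneD}
\begin{gathered}
\Omega=(0,1),\quad \rho=\tfrac12\text{ on }(-1,1),\quad \text{a uniform mesh},\quad \delta=rh\text{ with }r\in\{1,2,\dots\},\\
\text{quadratics with nodes at vertices and midpoints, boundary nodes omitted.}
\end{gathered}
\end{equation}

\section{Fast multigrid for the collocation systems}

\subsection{The multigrid method}

Level $k\in\{0,\dots,J\}$ has a mesh of size $h_k$, a space $V_k$ and a horizon $\delta_k$. Level $J$ is the given problem, so $\delta_J=\delta$. We require
\begin{equation}\label{levels}
V_{k-1}\subset V_k,\quad \delta_{k-1}\in\{\delta_k,2\delta_k\}\quad(1\le k\le J),\qquad
\delta_k\ge Mh_k\quad(0\le k\le J).
\end{equation}
The ratios $h_{k-1}/h_k$ are unrestricted. Let $\Pi_k$, $P_k$ and $A_k$ be the operators of Section~2.2 on level $k$.

\begin{algo}[W-cycle]\label{alg}
Put $B_0=(\lambda+A_0)^{-1}$. For $k\ge1$ and $g\in V_k$, set $t=(\lambda+\delta_{k-1}^{-2})^{-1}$ and compute $B_kg=e$ as follows.
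\begin{enumerate}
\item Restriction: $g'=t\,\delta_{k-1}^{-2}\,\Pi_{k-1}K_{\delta_{k-1}}P_{k-1}g$.
\item Two coarse cycles: $e_1=B_{k-1}g'$ and $e'=e_1+B_{k-1}\big(g'-(\lambda+A_{k-1})e_1\big)$.
\item Correction: $e=tg+e'$.
\item Smoothing: repeat $m$ times $e\leftarrow e+(\lambda+\mu\delta_k^{-2})^{-1}\big(g-(\lambda+A_k)e\big)$.
\end{enumerate}
\end{algo}

Prolongation is the inclusion of $V_{k-1}$ in $V_k$. To solve $(\lambda+A_J)u_h=f_h$ with $f_h\in V_J$, we iterate
\[
u^{(i+1)}=u^{(i)}+B_Jg^{(i)},\qquad g^{(i)}=f_h-(\lambda+A_J)u^{(i)} .
\]

\subsection{Operation count}

Suppose that the given mesh has $N$ unknowns, satisfies $\delta\ge Mh$, and belongs to a quasi-uniform, shape-regular sequence of uniformly refined meshes of sizes $2^{-j}H$. Let $j_*$ be the first index with $\delta\ge M2^{-j_*}H$. Take the meshes $j=0,\dots,j_*$ with horizons $2^{j_*-j}\delta$ as the coarse levels, and the given mesh as level $J=j_*+1$. Then \eqref{levels} holds.

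If $j_*=0$, the only coarse problem has fixed size. Otherwise $\delta_j<2Mh_j$ on every coarse level, so the coarse matrices and the restrictions between coarse levels are sparse. Level $j$ is visited $2^{J-j}$ times, at a cost of $O(2^{dj})$ per visit. The transfers to and from the finest level cost $O(N)$.

Once the matrices are assembled, an iteration therefore needs $m+1$ products with $\cA$ and $O(N)$ further operations, or $O(N\log N)$ if $d=1$. The constants depend on $M$ and $m$, but not on $\delta$. On a uniform tensor mesh of a box the products can be computed by the fast Fourier transform, as in \cite{CCS}, and the total is $O(N\log N)$.

\section{Convergence of the W-cycle}

Assumptions~\ref{aK} and~\ref{aM} are in force. Unless indicated otherwise, constants depend only on $\Omega$, $\rho$, $\Lambda$, $p$ and, in case (b), the shape regularity. All lemmas hold for every $\delta>0$. When there is only one horizon we write $L$ and $K$ for $L_\delta$ and $K_\delta$.

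\subsection{Weighted estimates for the continuous operator}

Let $d_\Omega(x)=\dist(x,\R^d\setminus\Omega)$, and define
\[
w=\delta+d_\Omega,\qquad \|v\|_s=\|w^sv\|,\qquad
|v|_\delta^2=\int\min\{\delta^{-2},|\xi|^2\}\,|\widehat v(\xi)|^2\,d\xi .
\]
We also use $\|\cdot\|_s$ for the induced operator norm. The values of $w$ at points a distance $O(\delta)$ apart are comparable. By Plancherel's theorem and \eqref{ell}, for $v\in L^2(\Omega)$,
\begin{equation}\label{energy}
C^{-1}|v|_\delta^2\le(Lv,v)\le C|v|_\delta^2,\qquad
\|v(\cdot+z)-v\|\le C(\delta+|z|)\,|v|_\delta .
\end{equation}

We use three classical facts.
\begin{itemize}
\item Hardy's inequality: $\|v/d_\Omega\|_{L^2(\Omega)}\le C\|\nabla v\|$ for $v\in H^1_0(\Omega)$ \cite[Section 1.4.4]{Grisvard}.
\item Interpolation of weights: $\|G\|_s\le\|G\|_0^{1-s}\|G\|_1^s$ for linear operators $G$ and $0\le s\le1$ \cite{SW}.
\item There is a smooth scalar function $\zeta$ on $\R^d$ with $C^{-1}w\le\zeta\le Cw$, $|\nabla\zeta|\le C$ and $|\nabla^2\zeta|\le C/w$. One may take the regularized distance \cite[Chapter VI]{Stein} from $(x,\delta)$ to $(\R^d\setminus\Omega)\times\{0\}$ in $\R^{d+1}$.
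\end{itemize}
Fix an even scalar mollifier $\varphi$, supported in the unit ball, with integral one. Put $\widetilde v=\varphi_\delta*v$, where $\varphi_\delta=\delta^{-d}\varphi(\cdot/\delta)$, and $\Sigma=\{x\in\Omega:d_\Omega(x)\le\delta\}$. The cut-off argument in the first lemma is close to \cite[Lemma 3.2]{LNZZ}.

\begin{lemma}\label{hardy}
For $v\in L^2(\Omega)$ we have $\|v\|_{-1}\le C|v|_\delta$. In particular, $L$ is invertible.
\end{lemma}

\begin{proof}
Since $\Omega$ is bounded and Lipschitz, $|B(x,2\delta)\setminus\Omega|\ge c\delta^d$ for $x\in\Sigma$. Hence
\[
|v(x)|^2\le C\delta^{-d}\int_{|z|<2\delta}|v(x+z)-v(x)|^2\,dz\qquad(x\in\Sigma),
\]
and \eqref{energy} gives $\|v\|_{L^2(\Sigma)}\le C\delta|v|_\delta$. By Plancherel's theorem, $\delta^{-1}\|v-\widetilde v\|+\|\nabla\widetilde v\|\le C|v|_\delta$.

Let $\chi=\min\{1,d_\Omega/\delta\}$. Then $\chi\widetilde v\in H_0^1(\Omega)$ and $\chi/d_\Omega\ge1/w$ in $\Omega$. Hardy's inequality yields
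\[
\|\widetilde v/w\|_{L^2(\Omega)}\le C\|\nabla(\chi\widetilde v)\|
\le C\big(\|\nabla\widetilde v\|+\delta^{-1}\|\widetilde v\|_{L^2(\Sigma)}\big)\le C|v|_\delta .
\]
Finally, $\|(v-\widetilde v)/w\|\le\delta^{-1}\|v-\widetilde v\|$.
\end{proof}

By a \emph{stencil} we mean an even, compactly supported finite measure $\sigma$ of total mass zero, with scalar or matrix values. Its second difference at scale $\delta$ is
\[
D_\sigma v(x)=\delta^{-2}\int d\sigma(z)\,v(x-\delta z)\qquad(x\in\R^d).
\]
If $\iota$ denotes the unit point mass at the origin, then $\cL_\delta=D_{\iota I-\rho}$. The functions $\delta^{-2}(v-\widetilde v)$ and $\partial_i\partial_j\widetilde v$ are also second differences of $v$. Every stencil satisfies $|\widehat\sigma(\xi)|\le C_\sigma\min\{1,|\xi|^2\}$. Therefore
\begin{equation}\label{fourier}
\|D_\sigma v\|\le C_\sigma\|\cL_\delta v\|,\qquad \delta\|D_\sigma v\|\le C_\sigma|v|_\delta\qquad(v\in L^2(\R^d)).
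\end{equation}

\begin{lemma}\label{regularity}
There is $\alpha\in(0,\frac12]$ such that, for $1-\alpha\le s\le1$, every stencil $\sigma$ and all $v\in L^2(\Omega)$,
\begin{align}
\|D_\sigma(\zeta^sv)-\zeta^sD_\sigma v\|&\le C_\sigma|\zeta^{s-1}v|_\delta,\label{comm}\\
\|v\|_{s-2}+|\zeta^{s-1}v|_\delta+\|D_\sigma v\|_s&\le C_\sigma\|Lv\|_s.\label{reg}
\end{align}
\end{lemma}

\begin{proof}
Put $b=\zeta^s$, $y=\zeta^{s-1}v$ and $x'=x-\delta z$. At the point $x$, the commutator in \eqref{comm} equals
\[
\delta^{-2}\int d\sigma(z)\,\big(b(x')-b(x)\big)\big(v(x')-v(x)\big)
+\delta^{-2}\int d\sigma(z)\,\big(b(x')-b(x)\big)v(x).
\]
In the first integral,
\[
|b(x')-b(x)|\,|v(x')-v(x)|\le C\delta\,\zeta^{s-1}(x)|v(x')-v(x)|
\le C\delta|y(x')-y(x)|+C\delta^2\frac{|y(x')|}{w(x')}.
\]
Since $\sigma$ is even and $|\nabla^2b|\le Cw^{s-2}$, the second term is at most $C|y(x)|/w(x)$. Now \eqref{energy} and Lemma~\ref{hardy} give \eqref{comm}.

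Next we test $Lv$ with $\zeta^{s-1}y$. Symmetrizing the double integral in $x$ and $x'$ gives
\[
(Lv,\zeta^{s-1}y)=(Ly,y)-\delta^{-2}\iint y(x)\cdot\rho_\delta(x-x')y(x')
\Big[\cosh\Big((1-s)\log\frac{\zeta(x')}{\zeta(x)}\Big)-1\Big]dx\,dx' .
\]
For $|x-x'|\le\delta$ the bracket is at most $C(1-s)^2\delta^2/(w(x)w(x'))$. By Young's inequality and Lemma~\ref{hardy}, the last term is bounded in modulus by $C\alpha^2|y|_\delta^2$. We fix $\alpha$ so small that this is at most $\frac12(Ly,y)$. Then
\[
|y|_\delta^2\le C\|Lv\|_s\|y\|_{-1}\le C\|Lv\|_s|y|_\delta .
\]
As $\|v\|_{s-2}\le C\|y\|_{-1}$, the first two terms of \eqref{reg} are bounded as claimed.

Outside $\Omega$ we have $w=\delta$, and $\cL_\delta v=-\delta^{-2}Kv$ involves only the values of $v$ on $\Sigma$. Thus
\[
\|\cL_\delta v\|_s\le\|Lv\|_s+C\delta^{s-2}\|v\|_{L^2(\Sigma)}\le\|Lv\|_s+C\|v\|_{s-2}\le C\|Lv\|_s .
\]
Using \eqref{comm} twice and \eqref{fourier} once, we conclude that
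\[
\|D_\sigma v\|_s\le C\big(\|D_\sigma(bv)\|+|y|_\delta\big)
\le C\big(\|\cL_\delta(bv)\|+|y|_\delta\big)
\le C\big(\|\cL_\delta v\|_s+|y|_\delta\big)\le C\|Lv\|_s .\qedhere
\]
\end{proof}

The number $\alpha$ is fixed from now on.

\subsection{The collocation defect}

\begin{lemma}\label{small}
For each $\eps\in(0,1]$ there is $M(\eps)\ge1$ such that $\delta\ge M(\eps)h$ implies $\|R\|_0\le\eps$.
\end{lemma}

\begin{proof}
Let $h\le\delta$. Consider case (a), first with all nodes kept. Put
\[
\varpi=\sup_{|z|\le h/\delta}\|\rho(\cdot+z)-\rho\|_{L^2},\qquad
N_v(x)=\delta^{-d/2}\|v\|_{L^2(B(x,2\delta))}.
\]
Then $\varpi\to0$ as $h/\delta\to0$, and $\|N_v\|\le C\|v\|$. If $x$ and $x_j$ belong to the same closed element, the Cauchy--Schwarz inequality gives $|Kv(x_j)-Kv(x)|\le\varpi N_v(x)$. Since $\Pi$ reproduces constants, $(\Pi-I)K$ has norm at most $C\varpi$ on $L^2(\Omega)$. The same bound holds for $(P-I)K$, by best approximation, and for its adjoint $K(P-I)$. As $R=(\Pi-I)KP+K(P-I)$, we obtain $\|R\|_0\le C\varpi$.

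Omitting the boundary nodes changes $\Pi Kv$ only on $\{0<d_\Omega\le h\}$, and there by at most $CN_v$. This set meets every ball of radius $2\delta$ in measure at most $Ch\delta^{d-1}$. By Fubini's theorem, the change has norm at most $C(h/\delta)^{1/2}\|v\|$.

In case (b), split $\rho$ into its restrictions to $|z|\ge\eta$ and $|z|<\eta$. The first part is bounded, and the preceding argument applies to it. Let $K^\eta$ be the convolution operator of the second part, and let $\mathcal M$ be the centered Hardy--Littlewood maximal operator. The radial majorant of the kernel gives $|K^\eta u|\le C\eta^{d-\gamma}\mathcal Mu$ \cite[Chapter III]{Stein}.

For $u=Pv$ and $x,x_j\in\overline\tau$ we claim that $\mathcal Mu(x_j)\le C\mathcal Mu(x)$. By shape regularity, the elements touching $\tau$ have sizes comparable to that of $\tau$, and they cover $\Omega\cap B(x_j,c\operatorname{diam}\tau)$ for some $c>0$. On each of them $\sup|u|$ is bounded by a constant times the mean of $|u|$, hence by $C\mathcal Mu(x)$. This controls the balls about $x_j$ of radius at most $c\operatorname{diam}\tau$. Each larger ball lies in a ball about $x$ of comparable radius. The claim follows.

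By the maximal theorem, the second part of the kernel contributes at most $C\eta^{d-\gamma}$ to $\|R\|_0$. Choose first $\eta$ and then $h/\delta$ small.
\end{proof}

In the next three lemmas we assume that $\delta\ge M(\eps)h$. The perturbation $\delta^{-2}R$ in \eqref{Ah} need not be small in $L^2$, but it is small relative to $L$.

\begin{lemma}\label{relative}
For $1-\alpha\le s\le1$ and $v\in L^2(\Omega)$,
\[
\|Rv\|_s\le C\eps\|v\|_s,\qquad \delta^{-2}\|Rv\|_s\le C\eps\|Lv\|_s .
\]
\end{lemma}

\begin{proof}
Tile $\R^d$ by cubes $Q$ of side $\delta$, and let $Q^*$ be the concentric closed cube of side $7\delta$. The value $Rv(x)$ depends only on $v$ within distance $\delta+2h\le3\delta$ of $x$. Hence
\begin{equation}\label{local}
\|Rv\|_{L^2(Q)}\le\eps\|v\|_{L^2(Q^*)} .
\end{equation}
The cubes $Q^*$ have bounded overlap, and $w$ varies by a bounded factor on each. This proves the first inequality.

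If $Q^*\not\subset\Omega$, then $w\le C\delta$ on $Q^*$, so the right side of \eqref{local} is at most $C\eps\delta^2\|w^{-2}v\|_{L^2(Q^*)}$.

If $Q^*\subset\Omega$, then $R(q|_\Omega)=0$ on $Q$ for every affine $q$, because $P$, $K$ and $\Pi$ reproduce $q$ at the points involved. We may therefore replace $v$ by $v-q$ on the right of \eqref{local}. Choose $q$ to be the best affine approximation of $\widetilde v$ on $Q^*$. Poincar\'e's inequality gives
\[
\|Rv\|_{L^2(Q)}\le\eps\|v-\widetilde v\|_{L^2(Q^*)}+C\eps\delta^2\|\nabla^2\widetilde v\|_{L^2(Q^*)} .
\]
Inserting the weight and summing the squares over all cubes, we find
\[
\delta^{-2}\|Rv\|_s\le C\eps\big(\|v\|_{s-2}+\delta^{-2}\|v-\widetilde v\|_s+\|\nabla^2\widetilde v\|_s\big).
\]
Each term in parentheses is at most $C\|Lv\|_s$ by \eqref{reg}.
\end{proof}

\subsection{Resolvent and smoothing estimates}

In resolvent estimates we complexify the spaces. This does not change the preceding bounds.

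\begin{lemma}\label{resolvent}
For each $\kappa\in(0,1]$ there are $\eps_\kappa>0$ and $C_\kappa$ with the following property. If $\eps\le\eps_\kappa$, $1-\alpha\le s\le1$ and $\dist(z,[0,\mu\delta^{-2}])\ge\kappa|z|$, where $z=0$ is allowed, then $z-A_h$ is invertible on $L^2(\Omega)$ and
\begin{align}
|z|\,\|(z-A_h)^{-1}\|_s+\|L(z-A_h)^{-1}\|_s&\le C_\kappa,\label{res1}\\
|z|\,\|(z-A_h)^{-1}-(z-L)^{-1}\|_s&\le C_\kappa\eps.\label{res2}
\end{align}
\end{lemma}

\begin{proof}
Let $z\ne0$. Self-adjointness gives $\|(z-L)^{-1}\|_0\le1/(\kappa|z|)$ and $\|L(z-L)^{-1}\|_0\le1+1/\kappa$. By duality, Lemma~\ref{hardy} gives $\|L^{-1/2}g\|\le C\|g\|_1$. For $v=(z-L)^{-1}g$ it follows that
\[
|v|_\delta\le C\|L^{1/2}v\|\le C_\kappa\|L^{-1/2}g\|\le C_\kappa\|g\|_1 .
\]
Now $(z-L)(\zeta v)=\zeta g+\zeta Lv-L(\zeta v)$. By \eqref{comm} with $s=1$, the right side has norm at most $C_\kappa\|g\|_1$. Hence $|z|\,\|v\|_1\le C_\kappa\|g\|_1$. Interpolation and the identity $L(z-L)^{-1}=z(z-L)^{-1}-I$ yield
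\[
|z|\,\|(z-L)^{-1}\|_s+\|L(z-L)^{-1}\|_s\le C_\kappa .
\]
This is trivially true for $z=0$ as well.

By Lemma~\ref{relative}, $G=\delta^{-2}R(z-L)^{-1}$ satisfies $\|G\|_s\le C_\kappa\eps$. Choose $\eps_\kappa$ so that this is at most $\frac12$. All assertions then follow from $z-A_h=(I+G)(z-L)$.
\end{proof}

Define the smoothing operators $S=I-\delta^2L/\mu$ and $S_h=I-\delta^2A_h/\mu$.

\begin{lemma}\label{powers}
If $\eps\le\eps_{1/3}$ and $1-\alpha\le s\le1$, then for all $m\ge1$,
\[
\|S^m\|_s+\|S_h^m\|_s\le C,\qquad \|S_h^m-S^m\|_s\le C\eps .
\]
\end{lemma}

\begin{proof}
Let $\Gamma$ be the boundary of the open set
\[
\{|z|<1/m\}\cup\{0<|z|<3/2,\ |\arg z|<\pi/6\}.
\]
Every $z$ outside this set satisfies $\dist(z,[0,1])\ge|z|/3$. By Lemma~\ref{resolvent}, $\Gamma$ encloses the spectra of $\delta^2L/\mu$ and $\delta^2A_h/\mu$. On $\Gamma$ their resolvents are bounded by $C/|z|$, and the difference of the resolvents by $C\eps/|z|$.

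On the inner arc $|1-z|^m\le e$. On the two segments $|1-z|^2=1-\sqrt3|z|+|z|^2\le1-|z|/5$. On the outer arc $|1-z|<1$. Consequently $\int_\Gamma|1-z|^m\,|dz|/|z|\le C$, uniformly in $m$. Cauchy's formula for the function $(1-z)^m$ gives both estimates.
\end{proof}

The next lemma shows that smoothing removes the error made by doubling the horizon.

\begin{lemma}\label{doubling}
For $v\in L^2(\Omega)$ and $m\ge1$,
\[
\|S^m(L_{2\delta}-L_\delta)v\|_{1-\alpha}\le Cm^{-\alpha/2}\|L_\delta v\|_{1-\alpha}.
\]
\end{lemma}

\begin{proof}
We have $\cL_{2\delta}-\cL_\delta=D_\sigma$ with
\[
\sigma=\tfrac14(\iota I-\rho_2)-(\iota I-\rho),\qquad \rho_2=2^{-d}\rho(\cdot/2).
\]
The second moments of $\rho_2$ are four times those of $\rho$. Hence all moments of $\sigma$ of order at most three vanish. Taylor's formula gives
\[
\int e^{-i\xi\cdot z}\,d\sigma(z)=\frac16\int_0^1(1-t)^3\int(\xi\cdot z)^4e^{-it\xi\cdot z}\,d\sigma(z)\,dt .
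\]
Expanding $(\xi\cdot z)^4$ shows that $\sigma=\sum_{|\beta|=4}\partial^\beta\omega_\beta$ with even, compactly supported finite measures $\omega_\beta$. Write $\beta=\beta'+\beta''$ with $|\beta'|=|\beta''|=2$. Then
\[
\sigma=(\iota-\varphi*\varphi)*\sigma+\sum_{|\beta|=4}(\partial^{\beta'}\varphi)*(\partial^{\beta''}\varphi*\omega_\beta).
\]
Thus $\sigma$ is a finite sum $\sum_i\nu_i*\sigma_i$ of convolutions of stencils, with each $\nu_i$ scalar. Consequently
\[
S^m(L_{2\delta}-L_\delta)v=\sum_iG_iD_{\sigma_i}v,\qquad G_if=S^m\big((\delta^2D_{\nu_i}f)|_\Omega\big).
\]

We estimate $G_i:L^2(\R^d)\to L^2(\Omega)$ with two weights. The operator $\delta^2D_{\nu_i}$ is convolution with a measure of bounded variation supported within distance $C\delta$ of the origin. Also $\|S^m\|_1\le C$, by the part of Lemma~\ref{powers} that does not involve the mesh. So $\|G_i\|_1\le C$.

The adjoint of $G_i$ in $L^2$ is $u\mapsto\delta^2D_{\nu_i}S^mu$. By \eqref{fourier}, \eqref{energy} and the spectral theorem,
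\[
\|\delta^2D_{\nu_i}S^mu\|^2\le C\delta^2(LS^mu,S^mu)\le C\max_{0\le t\le1}t(1-t)^{2m}\,\|u\|^2\le\frac Cm\|u\|^2 .
\]
Hence $\|G_i\|_0\le Cm^{-1/2}$, and interpolation gives $\|G_i\|_{1-\alpha}\le Cm^{-\alpha/2}$. It remains to apply \eqref{reg} to $D_{\sigma_i}v$.
\end{proof}

\subsection{The convergence theorem}

\begin{theorem}\label{main}
Let $\Omega$ be a bounded Lipschitz domain, let Assumption~\ref{aK} hold, and let Assumption~\ref{aM} hold on every level with the same constants. For each $\theta\in(0,1)$ there are $M$ and $m_0$, independent of $\delta>0$, $\lambda\ge0$, $J$ and the mesh sizes, with the following property. If the levels satisfy \eqref{levels} and $m\ge m_0$, then Algorithm~\ref{alg} is well defined and
\begin{equation}\label{contraction}
\|g-(\lambda+A_J)B_Jg\|_{1-\alpha}\le\theta\,\|g\|_{1-\alpha}\qquad(g\in V_J).
\end{equation}
If moreover $\delta\le1$, the iterates satisfy
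\begin{equation}\label{iterates}
\|u_h-u^{(i)}\|+|u_h-u^{(i)}|_\delta\le C\theta^i\|g^{(0)}\| .
\end{equation}
\end{theorem}

\begin{proof}
Take $M=M(\eps)$, where $\eps\le\eps_{1/3}$ will be chosen below. By Lemma~\ref{resolvent} with $z=-\lambda$, each $\lambda+A_k$ is invertible on $L^2(\Omega)$, and hence on the invariant finite-dimensional subspace $V_k$. Put $s=1-\alpha$ and $E_k=I-(\lambda+A_k)B_k$. Let $q_k$ be the norm of $E_k$ on $V_k$ for the weight $(\delta_k+d_\Omega)^s$. Then $q_0=0$.

Fix $k\ge1$. Unprimed symbols refer to level $k$, and primed symbols to level $k-1$. The two weights differ by a factor of at most two, so we may use the norm of level $k$ throughout, at the cost of a constant. On $L^2(\Omega)$ define
\[
T=I-(\lambda+A)(\lambda+A')^{-1}=(A'-A)(\lambda+A')^{-1}.
\]
Let $v=(\lambda+A')^{-1}g$. By \eqref{res1}, $\|L'v\|_s\le C\|g\|_s$. Since $\cL_\delta$ is also a second difference at scale $\delta'$, inequality \eqref{reg} gives $\|Lv\|_s\le C\|g\|_s$. Furthermore,
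\[
Tg=(L'-L)v+\delta^{-2}Rv-\delta'^{-2}R'v .
\]
By Lemma~\ref{relative}, the last two terms have norm at most $C\eps\|g\|_s$. The first term vanishes if $\delta'=\delta$, and Lemma~\ref{doubling} applies to it if $\delta'=2\delta$. Together with Lemma~\ref{powers}, this shows that
\begin{equation}\label{twogrid}
\|T\|_s\le C,\qquad \|S_h^mT\|_s\le C_1\big(m^{-\alpha/2}+\eps\big).
\end{equation}

We now follow the algorithm for $g\in V_k$. Step 1 gives
\[
g'=g-t(\lambda+A')g=t\delta'^{-2}\big((K'g)|_\Omega+R'g\big).
\]
As $t\delta'^{-2}\le1$, Lemma~\ref{relative} implies $\|g'\|_s\le C\|g\|_s$. Step 2 gives $e'=(\lambda+A')^{-1}(g'-E'^2g')$. After step 3 we therefore have $e=(\lambda+A')^{-1}(g-E'^2g')$, with residual
\[
g-(\lambda+A)e=Tg+(I-T)E'^2g' .
\]
Each smoothing step multiplies the residual by $c_\lambda S_h$, where $c_\lambda=\mu/(\mu+\lambda\delta^2)\le1$. Hence
\[
E_kg=c_\lambda^mS_h^m\big(Tg+(I-T)E'^2g'\big).
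\]
By \eqref{twogrid} and Lemma~\ref{powers},
\[
q_k\le C_1\big(m^{-\alpha/2}+\eps\big)+C_2q_{k-1}^2,
\]
where $C_1$ and $C_2$ do not depend on $k$, $m$, $\eps$, $\lambda$ or the horizons.

We may assume that $\theta\le1/(2C_2)$. Choose $\eps$ and $m_0$ with $C_1(m_0^{-\alpha/2}+\eps)\le\theta/2$. Induction gives $q_k\le\theta$ for all $k$, which proves \eqref{contraction}.

If $\delta\le1$, the weight of the finest level is bounded by $1+\operatorname{diam}\Omega$. For $v=u_h-u^{(i)}=(\lambda+A_J)^{-1}g^{(i)}$, the estimates \eqref{reg} and \eqref{res1} with $s=1$ then give
\[
\|v\|+|v|_\delta\le C\|Lv\|_1\le C\|g^{(i)}\|_1\le C\|g^{(i)}\|_{1-\alpha}\le C\theta^i\|g^{(0)}\| .\qedhere
\]
\end{proof}

The case $J=1$ is a two-grid theorem. Some condition relating $\delta$ and $h$ is necessary in this generality. For discontinuous elements whose nodes lie farther than $\delta$ from the element boundaries, $\cA$ annihilates all piecewise constants.

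\section{Stability and error estimates}

\subsection{General meshes}

The same lemmas show that the scheme being solved is stable. The argument for part (ii) below is the Hilbert space case of one in \cite{KLL}.

\begin{theorem}\label{stable}
Let Assumptions~\ref{aK} and~\ref{aM} hold, and let $\vartheta\in(0,\pi/2)$. There are $M$ and $C$ such that the following statements hold whenever $Mh\le\delta\le1$.
\begin{itemize}
\item[(i)] For $v\in V_h$ we have $\|v\|+|v|_\delta\le C\|A_hv\|$. Every eigenvalue $z$ of $\cA$ satisfies $|z|\ge1/C$ and $|\arg z|<\vartheta$.
\item[(ii)] Let $1\le q\le6$ and $\sum_j\beta_jx^j=\sum_{j=1}^q(1-x)^j/j$. For every $\Delta t>0$, the solution of the BDF scheme
\[
\frac1{\Delta t}\sum_{j=0}^q\beta_jU^{l-j}+A_hU^l=F^l\quad(l\ge1),\qquad U^l=0\quad(l\le0),
\]
satisfies $\sum_{l=1}^{l_*}\big(\|U^l\|^2+|U^l|_\delta^2\big)\le C\sum_{l=1}^{l_*}\|F^l\|^2$ for every $l_*$.
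\item[(iii)] Keep the boundary nodes. Let $u$ have bounded continuous derivatives up to order $p+1$ on $\R^d$, let $f\in C(\overline\Omega)$, and let $u_h\in V_h$ solve $A_hu_h=\Pi\big(f+\delta^{-2}K(u1_{\R^d\setminus\Omega})\big)$. Then
\[
\|u-u_h\|_{L^2(\Omega)}\le C\big(\|\cL_\delta u-f\|_{L^\infty(\Omega)}+\delta^{-2}h^{p+1}\|u\|_{C^{p+1}}\big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
The inequality in (i), and with it the bound on $|z|$, follows from \eqref{reg} and \eqref{res1} with $s=1$ and $z=0$. The bound on $\arg z$ is Lemma~\ref{resolvent} with $\kappa=\sin\vartheta$.

For (ii), put $\beta(x)=\sum_j\beta_jx^j$. For $q\le6$ there is $\vartheta_q\in(0,\pi/2]$ such that $\beta(x)\ne0$ and $|\arg\beta(x)|\le\pi-\vartheta_q$ for $|x|<1$ \cite[Section V.2]{HW}. We may set $F^l=0$ for $l>l_*$. The generating functions then satisfy $U(x)=(\beta(x)/\Delta t+A_h)^{-1}F(x)$. Lemma~\ref{resolvent} with $\kappa=\sin\vartheta_q$ gives $\|LU(x)\|_1\le C\|F(x)\|_1$ for $|x|<1$. Apply Parseval's identity on circles of radius tending to one, and then \eqref{reg}.

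For (iii), substitution gives
\[
A_h(\Pi u-u_h)=\Pi(\cL_\delta u-f)+\delta^{-2}\Pi K(u1_\Omega-\Pi u).
\]
Use (i), the bound $\Lambda$ for $\Pi$ in the maximum norm, and $\|u-\Pi u\|_{L^\infty(\Omega)}\le Ch^{p+1}\|u\|_{C^{p+1}}$.
\end{proof}

If $u$ is a sufficiently smooth solution of the limiting differential equation, then $\cL_\delta u-f=O(\delta^2)$, and the error in (iii) is $O(\delta^2+h^{p-1})$. For $p\ge2$ the scheme thus reaches the correct local limit along every path with $\delta\ge Mh$. This is known to fail for piecewise linear collocation \cite{CSY,TD}.

\subsection{The one-dimensional quadratic system}

For the system \eqref{oneD}, stability needs no lower bound on the integer $r=\delta/h$. Its matrix has positive off-diagonal entries, and this was the reason for symmetrizing the scheme in \cite{CCS,CSY}. For $r\ge2$ its inverse is nevertheless nonnegative.

\begin{theorem}\label{maxprinciple}
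In the setting \eqref{oneD}, $\cA$ is invertible and $\|\cA^{-1}\|_\infty\le6(\frac12+\delta)^2$ for every integer $r\ge1$. If $r\ge2$, all entries of $\cA^{-1}$ are nonnegative.
\end{theorem}

\begin{proof}
Let $N=1/h$. Label the nodes by $x\in\frac12\mathbb Z\cap[-r,N+r]$, and call $x$ interior if $0<x<N$. For a grid function $v$ and an interior node $x$, let $\ell_x(v)$ be $12r\delta^2$ times the value at $xh$ of $\cL_\delta$ applied to the piecewise quadratic interpolant of $v$. Integration gives the following coefficients, as in \cite{CCS}.
\begin{itemize}
\item If $x$ is an integer, the diagonal coefficient is $12r-2$. The others are $-2$ at distances $1,\dots,r-1$, $-1$ at distance $r$, and $-4$ at distances $\frac12,\dots,r-\frac12$.
\item If $x$ is a half-integer, the diagonal coefficient is $12r-4$. The others are $-4$ at distances $1,\dots,r-1$, $-2$ at distance $r$, $-2$ at distances $\frac12,\dots,r-\frac32$, $-\frac94$ at distance $r-\frac12$, and $+\frac14$ at distance $r+\frac12$.
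\end{itemize}
Put $b=\frac12+\delta$ and $\psi(x)=b^2-\frac12(xh-\frac12)^2$. Then $b^2/2\le\psi\le b^2$ and $\ell_x(\psi)=2r\delta^2$.

\emph{Claim.} Let $t>0$ and $v\ge0$. Suppose that $v=t\psi$ at all noninterior nodes and $\ell_x(v)>0$ at all interior nodes. If $r=1$, suppose also that $v\le2t\psi$. Then $v$ has no interior zero.

Assume that $v(x)=0$. If $x$ is an integer, then $\ell_x(v)\le0$, a contradiction. So $x$ is a half-integer.

Let $r\ge2$ and $y=x+r+\frac12$. If $y>N$, the positive term $v(y)/4$ in $\ell_x(v)$ is outweighed by $-2v(y-\frac12)\le-tb^2$. If $y\le N$, the integers $y-1,\dots,y-r$ are interior. Their inequalities give $(12r-2)v(y-j)\ge2v(y)$ for $1\le j<r$, and $(12r-2)v(y-r)\ge v(y)$. Hence
\[
\frac94v(y-1)+2\sum_{j=2}^rv(y-j)\ge\frac{4r-\frac32}{12r-2}\,v(y)\ge\frac14v(y).
\]
In both cases the terms to the right of $x$ have a nonpositive sum. The same holds on the left. So $\ell_x(v)\le0$, a contradiction.

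Let $r=1$. If both nodes $x\pm\frac12$ are interior, then
\[
0<\ell_x(v)+\tfrac14\ell_{x-1/2}(v)+\tfrac14\ell_{x+1/2}(v)=6v(x)-3v(x-1)-3v(x+1)\le0 .
\]
Otherwise the nodes at distances $\frac12$ and $1$ on one side are noninterior, and $\ell_x(v)\le-\frac{17}8tb^2+tb^2<0$. This proves the claim.

Now let $U\ne0$ be a vector on the interior nodes, extended by zero, and put $t=\max|U|/\psi$. After a change of sign, $v=U+t\psi$ has an interior zero and satisfies $0\le v\le2t\psi$. Since $\ell_x(v)=12r\delta^2\big((\cA U)_x+t/6\big)$, the claim forces $t\le6\|\cA U\|_\infty$. Thus $\|U\|_\infty\le6b^2\|\cA U\|_\infty$.

Finally, let $r\ge2$ and $\cA U\ge0$. If $t=\max(-U/\psi)$ were positive, then $U+t\psi$ would contradict the claim. Hence $U\ge0$.
\end{proof}

For smooth solutions the truncation error of this scheme is $O(h^4\delta^{-2})$ \cite[Lemma 3.7]{CSY}. By Theorem~\ref{maxprinciple}, the maximum nodal error of the stationary problem obeys the same bound. This is the spatial order observed in the time-dependent experiments of \cite{CCS}. When $r<M$, so that Theorem~\ref{main} does not apply, $\cA$ has bounded bandwidth in the natural ordering, and banded elimination solves the system in $O(N)$ operations.

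\section{Conclusions}

For volume-constrained problems satisfying Assumptions~\ref{aK} and~\ref{aM}, a fixed number of elements per horizon suffices for collocation to be stable and to admit a uniformly convergent multigrid solver. Neither symmetry of the matrix nor a uniform mesh is needed. Doubling the horizon keeps the coarse matrices sparse and stable, and a fixed number of smoothing steps removes the resulting error.

Several questions remain. We have not computed $M$ or $m_0$, so the theorem does not certify a particular ratio such as $\delta=3h$. We have not analyzed the V-cycle, or the Galerkin coarse operators with Toeplitz-like-plus-Cross structure used in \cite{CCS}. Nonintegrable kernels and models without a volume constraint, including the first model of \cite{CCS}, also lie outside our assumptions.

\end{document}
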